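\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\k{\kappa}
\def\E{\mathbb E\,}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\I{\mathcal I}

\title[Small deviations and prediction errors]{On small deviations of Gaussian series using prediction errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a general upper bound for the small deviations of a Gaussian series $\sum g_nf_n$ of bounded functions on a probability space. Its uniform norm stochastically dominates $\frac1{15}\sum\k_n|g_n|$, where $\k_n$ is the $L^1$ error made in predicting $f_n$ from $f_{n+1},f_{n+2},\dots$. Consequently, if $\tau$ is an exact map, such as the tent map, and $f$ is any bounded nonconstant measurable function, the norm of $\sum a_ng_n\,f\circ\tau^n$ lies stochastically between two multiples of $\sum|a_ng_n|$, although $(f\circ\tau^n)$ need not be a Sidon sequence. We characterize all pairs $(\tau,f)$ having this property. For finitely valued $f$ it amounts to positive entropy of the itineraries. For the tent map and similar maps, continuous $f$ and decreasing coefficients, we obtain exact logarithmic asymptotics. The comparison with $\sum|a_ng_n|$ is also proved for uniformly bounded subgaussian real orthonormal systems.
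\end{abstract}
\maketitle

\noindent{\small{\bf 2020 Mathematics Subject Classification}: Primary 60G15; Secondary 37B40, 42A55, 52A23.}

\noindent{\small{\bf Keywords and phrases}: small deviations, Gaussian series, prediction error, tent map, topological entropy, Sidon sequences.}

\section{Introduction--Preliminaries}

Let $(f_n)$ be a sequence of real functions bounded by $B$, let $(a_n)\in\ell_1$, and consider the Gaussian process $X=\sum a_ng_nf_n$. The triangle inequality gives a first lower bound for its small deviations in the uniform norm,
\begin{equation}\label{tri}
\P\{\|X\|\le\e\}\ \ge\ \P\Big\{B\sum|a_ng_n|\le\e\Big\}.
\end{equation}
The right-hand side concerns a sum of independent positive variables and is known with great precision, see \cite{Lif,DLL,Ro}. Upper bounds are harder to come by. The main general tool is the link with metric entropy found by Kuelbs and Li \cite{KL}. Mourtada \cite{Mo} has recently completed it into a two-sided estimate of $\log\P\{\|X\|\le\e\}$, valid up to absolute factors both in $\e$ and in front of the logarithm.

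In \cite[\S2]{W}, Weber studied a series built on Loud's saw-tooth functions, akin to an example of Lifshits \cite{Lif2}. By evaluating it at suitable points, he showed that (\ref{tri}) gives the right order $\log^2\frac1\e$ of the exponent. He then proposed to study the class
\begin{equation}\label{class}
X(t)=\sum_{n\ge1}a_ng_n\,f(\tau^nt),
\end{equation}
where $\tau$ is the tent map $\psi(t)=1-|2\{t\}-1|$ and $f$ is arbitrary. He expected the speed of convergence in Birkhoff's theorem to intervene.

This example leads us to ask: \emph{when is the triangle inequality sharp for small deviations, and which property of the dynamics is responsible?} We say that $(f_n)$ is \emph{Sidon in law}, with constant $C$, if
\begin{equation}\label{sil}
\P\Big\{\Big\|\sum a_ng_nf_n\Big\|\le\e\Big\}\ \le\ \P\Big\{\sum|a_ng_n|\le C\e\Big\}\qquad(\forall a\in\ell_1,\ \forall\e>0).
\end{equation}
No loss is allowed in the exponent. A Sidon sequence, namely one with $\sum|x_n|\le C\|\sum x_nf_n\|$ for all $x$, plainly satisfies (\ref{sil}). The sequence $(\psi^n)$ is of this kind \cite{HY}. But $(f\circ\psi^n)$ is in general not Sidon: for a bounded $h$ and $f=h-h\circ\psi$, the sums $\sum_{n\le N}f\circ\psi^n$ stay bounded.

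It turns out that (\ref{sil}) comes from unpredictability. In Section \ref{s2} we bound the small deviations of a Gaussian series in terms of the prediction errors of the $f_n$, viewed as random variables on the parameter set. In Section \ref{s3} we deduce that $(f\circ\psi^n)$ is Sidon in law for \emph{every} bounded measurable $f$ which is not a.e.\ constant. Thus $f$ affects the small deviations of (\ref{class}) only through a bounded factor in $\e$. We also give a necessary and sufficient condition, valid for any map and any bounded function. In Section \ref{s4} the bounded factor is determined up to $1+o(1)$, when moreover $f$ is continuous, $\tau$ has the specification property and $(a_n)$ decreases. For Weber's example this yields three terms of the expansion of the exponent. In Section \ref{s5} we show that uniformly bounded subgaussian real orthonormal systems are Sidon in law.

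The closest earlier results concern subsequences or expectations. Positive entropy is related to the existence of $\ell_1$-subsequences of positive density by Glasner and Weiss \cite{GW} and Kerr and Li \cite{KeL}, and to the mean width of orbits by McGoff and Nobel \cite{MN}. Such a subsequence suffices to give the order of the exponent for regular coefficients, but it discards a proportion of the terms and does not give (\ref{sil}). For the systems of Section \ref{s5}, Bourgain and Lewko \cite{BL} proved that the Sidon inequality may fail, while it holds in expectation; see also Pisier \cite{P2,P3}. We obtain it for the whole distribution.

\smallskip\noindent{\bf Notation and convention.} Throughout, $g,g_1,g_2,\dots$ are independent standard Gaussian variables. The norm $\|\cdot\|$ is the supremum norm, or the essential supremum norm when a measure is given. Volume is written $|\cdot|$ and differential entropy $h(\cdot)$. We freely use Gaussian isoperimetry and concentration \cite{Le}, and Pr\'ekopa's theorem that marginals of log-concave measures are log-concave. We also use Anderson's inequality: $\nu(K+x)\le\nu(K)$ if $\nu$ is symmetric log-concave and $K$ is symmetric convex. It shows that the left-hand side of (\ref{sil}) is nonincreasing in each $|a_n|$, so that it is enough to check (\ref{sil}) for finite sums. For a set $A$ of $k$ indices put $B_A=\{x\in\R^A:\|\sum x_nf_n\|\le1\}$. Taking $a=1_A$ and $\e\to0$ in (\ref{sil}) gives
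\begin{equation}\label{vol}
|B_A|\le(2C)^k/k!\,.
\end{equation}

\section{A General Upper Bound Using Prediction Errors}\label{s2}

Let $(T,\mathcal B,\mu)$ be a probability space and let $f_n\in L^\infty(\mu)$. Put
$$\k_n=\inf\Big\{\int_T|f_n-H|\,d\mu\ :\ H\text{ is $\sigma(f_k,\,k>n)$-measurable}\Big\}.$$

\begin{theorem}\label{main}
If $X=\sum g_nf_n$ converges almost surely in $L^\infty(\mu)$, then for every $\e>0$,
$$\P\{\|X\|\le\e\}\ \le\ \P\Big\{\sum\k_n|g_n|\le15\,\e\Big\}.$$
\end{theorem}

The proof rests on two lemmas. In the first one we couple two random vectors by Knothe's triangular maps \cite{Kn}, taken in \emph{opposite} orders. A coupling by time reversal was used by Courtade, Fathi and Mikulincer \cite{CFM} to prove a transport inequality.

\begin{lemma}\label{couple}
Let $\xi$ be a centered random vector in $\R^N$ with a log-concave density, and let $h_n=h(\xi_n\,|\,\xi_1,\dots,\xi_{n-1})$. Then
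$$\E\Big\|\sum_{n\le N}\xi_nf_n\Big\|\ \ge\ \frac1{4e}\sum_{n\le N}\k_ne^{h_n}.$$
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. We realize $\xi$, and a vector $Y$ having the law of $(f_1,\dots,f_N)$, by
$$\xi_n=Q_n(U_n;\xi_1,\dots,\xi_{n-1}),\qquad Y_n=R_n(U_n;Y_{n+1},\dots,Y_N),$$
where $Q_n,R_n$ are the conditional quantile functions. As $Y$ lies in the support of its law, $\sum\xi_nY_n\le\|\sum\xi_nf_n\|$ almost surely. So it suffices to bound $\E\xi_nY_n$ from below.

Fix $n$ and write $\xi_n=Q(U_n)$, $Y_n=R(U_n)$. The random nondecreasing functions $Q$ and $R$ depend on $(U_k)_{k<n}$ and $(U_k)_{k>n}$ respectively. Hence $Q$, $R$, $U_n$ are independent. In particular $\E(\int_0^1Q\int_0^1R)=\E\xi_n\,\E Y_n=0$, so that
$$\E\xi_nY_n=\frac12\,\E\int_0^1\!\!\int_0^1(Q(u)-Q(v))(R(u)-R(v))\,du\,dv.$$
Let $\rho$ be the density whose quantile function is $Q$, and let $M=\sup\rho$. Since $|Q(u)-Q(v)|\ge|u-v|/M$, half of the double integral is at least
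$$\frac1M\int_0^1\Big(u-\frac12\Big)R(u)\,du=\frac1{4M}\int_0^1\!\!\int_0^1|R(u)-R(v)|\,du\,dv\ge\frac1{4M}\int_0^1\Big|R-\int_0^1R\Big|.$$
The last integral has expectation $\E|Y_n-\E(Y_n|Y_{n+1},\dots,Y_N)|\ge\k_n$. By independence, $\E\xi_nY_n\ge\frac14\k_n\E M^{-1}$.

Finally $\rho$ is log-concave, so $\rho\circ Q$ is a nonnegative concave function on $(0,1)$ with supremum $M$. It lies above a triangle of height $M$, whence
$$-\int\rho\log\rho=-\int_0^1\log(\rho\circ Q)\le1-\log M.$$
By Jensen's inequality, $\E M^{-1}\ge e^{h_n-1}$.
\end{proof}

\begin{lemma}\label{box}
Let $\k_1,\dots,\k_N$ be any nonnegative numbers, $S=\sum\k_n|g_n|$ and $s^2=\sum\k_n^2$. If $p_1,\dots,p_N\in(0,1]$ satisfy $\E|g|\sum\k_np_n\le7\e/2$, then
$$\P\{S\le15\e\}\ \ge\ \min\Big(\prod p_n,\ \P\{s|g|\le\e\}\Big).$$
\end{lemma}

\begin{proof}
Put $p=\prod p_n$. If $p>1/2$, then each $p_n>1/2$. So $\E S\le7\e$ and $\P\{S\le14\e\}\ge1/2$. As $S$ is an $s$-Lipschitz function of $(g_n)$, the isoperimetric inequality gives $\P\{S\le15\e\}\ge\P\{sg\le\e\}$.

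If $p\le1/2$, choose $p_n'\in[p_n,1]$ with $\prod p'_n=2p$. Necessarily $p_n'\le2p_n$. Write $|g_n|=G(U_n)$, where the quantile function $G$ of $|g|$ is convex and vanishes at $0$. The event $\Omega_0=\{U_n\le p'_n,\ n\le N\}$ has probability $2p$, and
$$\E(S\,|\,\Omega_0)=\sum\k_n\int_0^1G(p'_nu)\,du\le\E|g|\sum\k_np'_n\le7\e.$$
Markov's inequality gives $\P\{S\le14\e\}\ge p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Anderson's inequality it suffices to treat the partial sum of order $N$ and to let $N\to\infty$. Let $p$ be the standard Gaussian measure of the symmetric convex set $\{x\in\R^N:\|\sum x_nf_n\|\le\e\}$. Let $\xi$ be a standard Gaussian vector conditioned to lie in this set. The number
$$d_n=\tfrac12\log2\pi+\tfrac12\E\xi_n^2-h_n$$
is the mean relative entropy of the conditional law of $\xi_n$ with respect to the law of $g$. Thus $d_n\ge0$, and $\sum d_n=\log\frac1p$ by the chain rule. Put $p_n=e^{-d_n}$. Then $\prod p_n=p$ and $p_n\le e^{h_n}/\sqrt{2\pi}$. By Lemma \ref{couple},
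$$\E|g|\sum\k_np_n\le\sqrt{\frac2\pi}\,\frac{4e}{\sqrt{2\pi}}\,\e=\frac{4e}\pi\,\e<\frac72\,\e.$$
Further $s^2=\sum\k_n^2\le\int\sum f_n^2\,d\mu$. So the support of the law of $(f_1,\dots,f_N)$ contains a point of Euclidean norm at least $s$, and therefore $p\le\P\{s|g|\le\e\}$. We conclude with Lemma \ref{box}.
\end{proof}

\begin{remark}
By reversing the partial sums, one may replace $k>n$ by $k<n$ in the definition of all the $\k_n$. The bound is sharp up to the factor $15$, as multiples of the Rademacher functions show.
\end{remark}

\section{Series Generated by a Map}\label{s3}

Let $\tau:T\to T$ preserve $\mu$. Denote by $\k(f)$ the $L^1(\mu)$-distance from $f$ to the $\sigma(f\circ\tau^k,\,k\ge1)$-measurable functions. Recall that $\tau$ is \emph{exact} if the tail field $\bigcap_n\tau^{-n}\mathcal B$ is trivial. This is the case for the tent map and for $t\mapsto qt$ mod $1$, $q\ge2$ an integer, with Lebesgue measure.

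\begin{theorem}\label{univ}
Let $f$ be bounded and measurable, and let $X$ be given by \eqref{class}. For all $a\in\ell_1$ and $\e>0$,
$$\P\Big\{\|f\|\sum|a_ng_n|\le\e\Big\}\le\P\{\|X\|\le\e\}\le\P\Big\{\frac{\k(f)}{15}\sum|a_ng_n|\le\e\Big\}.$$
Moreover $\k(f)>0$ unless $f$ is a.e.\ equal to a tail measurable function. In particular, if $\tau$ is exact and $f$ is not a.e.\ constant, $(f\circ\tau^n)$ is Sidon in law.
\end{theorem}

\begin{proof}
By stationarity, the functions $a_nf\circ\tau^n$ have prediction errors $\k_n\ge|a_n|\k(f)$. The inequalities thus follow from (\ref{tri}) and Theorem \ref{main}. If $\k(f)=0$, the fields $\sigma(f\circ\tau^k,\,k\ge n)$, $n\ge0$, all coincide modulo $\mu$. Then $f=\E_\mu(f\,|\,\tau^{-n}\mathcal B)$ for each $n$, and we let $n\to\infty$.
\end{proof}

This covers the whole class introduced in \cite{W}. Indeed constant $f$ is trivial. If $f\in L^1\setminus L^\infty$ and $a_n\ne0$, then given the other $g_k$, at most one value of $g_n$ makes $X$ bounded, so that $\|X\|=\infty$ almost surely.

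\smallskip
Unpredictability is also necessary, provided that one allows convex combinations of orbits. Let now $\tau$ be any map of a set $T$ into itself, and $f$ any bounded function. Let $K_N\subset\R^N$ be the closed convex hull of the points $\pm(f(\tau t),\dots,f(\tau^Nt))$, $t\in T$.

\begin{theorem}\label{char}
The following are equivalent.
\begin{itemize}
\item[a)] $(f\circ\tau^n)$ is Sidon in law.
\item[b)] $\inf_N|K_N|^{1/N}>0$.
\item[c)] There is a stationary sequence $(Y_n)$ such that $(Y_1,\dots,Y_N)\in K_N$ a.s.\ for all $N$, and $Y_1$ is not a.s.\ a measurable function of $Y_2,Y_3,\dots$.
\end{itemize}
\end{theorem}

\begin{proof}
a)$\Rightarrow$b). The polar of $K_N$ is $B_{\{1,\dots,N\}}$. Combine (\ref{vol}) with the Bourgain--Milman inequality \cite{BM}: $|K||K^\circ|\ge c^N/N!$ for every symmetric convex body $K\subset\R^N$, with $c>0$ absolute.

b)$\Rightarrow$c). We may assume $\|f\|\le1/2$, so that all the entropies below are nonpositive. Let $\delta$ be the infimum in b) and let $Z$ be uniform on $K_N$. Fix $m$. The windows $Z^i=(Z_{i+1},\dots,Z_{i+m})$, $0\le i\le N-m$, take their values in $K_m$. Those with $i$ in a given class modulo $m$ are disjoint, so the sum of their entropies is at least $h(Z)\ge N\log\delta$. By concavity of entropy, the average $\pi_{N,m}$ of the laws of the $Z^i$ has entropy at least $\frac{mN}{N-m+1}\log\delta$.

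Along a subsequence of $N$, $\pi_{N,m}$ converges weakly for every $m$. The limits are carried by the $K_m$ and are the marginals of a stationary sequence $(Y_n)$. Entropy is upper semicontinuous on a cube, and hence
$$\sum_{j=1}^mh(Y_1\,|\,Y_2,\dots,Y_j)=h(Y_1,\dots,Y_m)\ge m\log\delta\qquad(\forall m).$$
The terms of the sum are nonincreasing in $j$, so each is at least $\log\delta$. Now $h(W)\le\log(2e\,\E|W|)$ for every real variable $W$. Therefore $\E|Y_1-H(Y_2,\dots,Y_j)|\ge\delta/2e$ for all $j$ and all Borel $H$. By density, $Y_1$ is not a function of $Y_2,Y_3,\dots$.

c)$\Rightarrow$a). We have $\|\sum x_nY_n\|\le\|\sum x_nf\circ\tau^n\|$, and the $Y_n$ have a common positive prediction error. Apply Theorem \ref{main} to $(a_nY_n)$.
\end{proof}

\begin{corollary}\label{entropy}
Assume that $f$ takes finitely many values, and let $W_N$ be the number of distinct words $(f(\tau t),\dots,f(\tau^Nt))$. Then $(f\circ\tau^n)$ is Sidon in law if and only if $\lim\frac1N\log W_N>0$.
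\end{corollary}

\begin{proof}
If the limit is positive, the variational principle \cite[Ch.~8]{Wa} provides a stationary sequence of positive entropy carried by the closure of the set of itineraries. It satisfies c). Otherwise $\E\|\sum_{n\le N}g_nf\circ\tau^n\|\le\|f\|(2N\log2W_N)^{1/2}=o(N)$, which excludes (\ref{sil}).
\end{proof}

\noindent{\bf Example.} For real-valued $f$, positive entropy is not enough. Let $\tau$ be the two-sided shift on $\{-1,1\}^{\mathbb Z}$. Let $\varphi\neq0$ be a smooth real even function on the circle, supported in $\{\theta:|1-e^{i\theta}|\le\frac12\}$, and put $f(t)=\sum_j\widehat\varphi(j)t_j$. The process $(f\circ\tau^n)$ is a nontrivial factor of a Bernoulli shift, so it has positive entropy. Its $d$-th differences are bounded by the sum $\eta_d$ of the moduli of the Fourier coefficients of $(1-e^{i\theta})^d\varphi$. This function tends to $0$ in $C^1$, so $\eta_d\to0$. Replacing $N-d$ coordinates by $d$-th differences preserves volume, whence $|K_N|\le(2\eta_d)^{N-d}(2\|f\|)^d$. Thus b) fails.

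\section{Exact Asymptotics}\label{s4}

In this section $\tau$ is a continuous map of a compact metric space $(T,d)$ onto itself, and $f$ is continuous. We make two assumptions.
\begin{itemize}
\item[(H1)] $\k(f)>0$ for some invariant probability measure $\mu$.
\item[(H2)] (Specification.) For each $\delta>0$ there is $\ell$ with the following property. Given consecutive intervals of integers $I_1,\dots,I_J$ and points $t_1,\dots,t_J$, some $t$ satisfies $d(\tau^nt,\tau^nt_j)\le\delta$ for all $j$ and all $n\in I_j$, except perhaps for the last $\ell$ elements of each $I_j$.
\end{itemize}
Both hold for every nonconstant continuous $f$ if $\tau$ is the tent map, or the map $t\mapsto qt$ of the circle. One gets (H2) by composing inverse branches, which are contractions.

For $x\in\ell_1$ let $[x]$ be half the oscillation of $\sum x_nf\circ\tau^n$ over $T$. This seminorm is invariant under translation of the indices. Put
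$$\Lambda_m(u)=-\frac1m\log\E e^{-u[(g_1,\dots,g_m)]},\qquad w_m=\frac{\E[(g_1,\dots,g_m)]}m,\qquad V_m=\int_{\R^m}e^{-[x]}dx.$$
The sequences $m\Lambda_m(u)$, $mw_m$ and $-\log V_m$ are subadditive. So we may define
$$\Lambda=\lim\Lambda_m=\inf\Lambda_m,\qquad w=\lim w_m=\inf w_m,\qquad V=\lim V_m^{1/m}=\sup V_m^{1/m}.$$
We will see that $w$ and $V$ are positive and finite.

\begin{theorem}\label{exact}
Assume {\rm(H1)} and {\rm(H2)}. Let $a_1\ge a_2\ge\dots>0$ be summable, let $X$ be given by \eqref{class}, and put
$$\Phi(\e)=\sup_{\lambda>0}\Big\{\sum_{n\ge1}\Lambda(\lambda a_n)-\lambda\e\Big\}.$$
Then for each $0<\eta<1$ and all small enough $\e$,
$$\Phi((1+\eta)\e)\le-\log\P\{\|X\|\le\e\}\le\Phi((1-\eta)\e).$$
\end{theorem}

Subadditivity is a classical way of producing small deviation constants, see \cite{LL}. Here it gives one of the two bounds. For the other we glue pieces of orbits, with an error which is a small multiple of $\|x\|_1$. The difficulty is that $\|x\|_1$ is not controlled by $[x]$. This is where the Sidon property in law is needed.

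We normalize $\|f\|\le1$. The seminorm $[\,\cdot\,]$ is the uniform norm associated with $\tau\times\tau$ and $F(s,t)=\frac12(f(s)-f(t))$. By fixing $t$ one sees that $\k(F)\ge\k(f)/2$ under $\mu\otimes\mu$. So Theorem \ref{univ} applies. By (\ref{vol}), $V_m=m!\,|\{[x]\le1\}|\le C^m$. Thus $0<V<\infty$, and $[\,\cdot\,]$ is a norm on each $\R^m$.

For a nonnegative $b\in\ell_1$, let $\gamma_b$ be the law of $(b_ng_n)$ and put
$$L(b)=-\log\int e^{-[x]}\gamma_b(dx),\qquad D(b)=\sum\min(1,b_n).$$
Since $1/\E e^{-u|g|}-1$ lies between two positive multiples of $u$, Theorem \ref{univ} provides $0<c_1<c_2$ such that
\begin{equation}\label{two}
\sum\log(1+c_1b_n)\le L(b)\le\sum\log(1+c_2b_n).
\end{equation}
In particular the concave functions $\Lambda_m(u)$ and $\Lambda(u)$ lie between $\log(1+c_1u)$ and $\log(1+c_2u)$.

We call $b$ \emph{admissible} if it is positive, nonincreasing and summable. An \emph{$m$-grid} $\I$ is a partition of the positive integers into consecutive intervals, the first of length at most $m$ and the others of length $m$. There are $m$ such grids. We write $x_I$ for the restriction of $x$ to $I$, and $L_\I(b)=\sum_{I\in\I}L(b_I)$.

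\begin{lemma}\label{blocks}
{\rm a)} $\Lambda(u)\sim wu$ as $u\to0$, and $\Lambda(u)-\log u\to\log(\sqrt{2\pi}/V)$ as $u\to\infty$.

{\rm b)} Let $\eta>0$ and let $m$ be a large enough power of $2$. For every admissible $b$ and every $m$-grid,
$$\Big|L_\I(b)-\sum\Lambda(b_n)\Big|\le\eta D(b)+Cm.$$
\end{lemma}

\begin{proof}
a) On $\R^m$ the norm $[\,\cdot\,]$ is $\sqrt m$-Lipschitz. Gaussian concentration and Jensen's inequality give $w_mu-u^2/2\le\Lambda_m(u)\le w_mu$. This yields $w\ge c_1$ and the first claim. Next, for $b\in(0,\infty)^m$,
\begin{equation}\label{mono}
e^{-L(b)}\prod(\sqrt{2\pi}\,b_n)=\int_{\R^m}\exp\Big(-[x]-\sum\frac{x_n^2}{2b_n^2}\Big)dx
\end{equation}
increases in each $b_n$. Hence $\widetilde\Lambda_m(u):=\Lambda_m(u)-\log u$ decreases to $\log(\sqrt{2\pi}/V_m^{1/m})$. The second claim follows by exchanging the infima in $u$ and $m$.

b) By the above, $(\Lambda_m-\Lambda)(u)/\min(1,u)$ extends continuously to $[0,\infty]$, and decreases pointwise to $0$ there along the powers of $2$. By Dini's theorem it is eventually at most $\eta$. It remains to compare $L(b_I)$ with $\sum_{n\in I}\Lambda_m(b_n)$.

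Let $I$ have length $m$, and let $u\ge v$ be the first and last entries of $b_I$. By Anderson's inequality both quantities lie in $[m\Lambda_m(v),m\Lambda_m(u)]$. By (\ref{mono}), after subtraction of $\sum_I\log b_n$, both lie in $[m\widetilde\Lambda_m(u),m\widetilde\Lambda_m(v)]$. Use the first fact when $u\le1$ and the second when $v\ge1$. The errors telescope, and their sum is at most $m\Lambda_m(1)+m(\Lambda_m(1)-\log c_1)$. At most two intervals remain: the first one, and one with $v<1<u$. By (\ref{two}), each contributes at most $m\log(c_2/c_1)$.
\end{proof}

\begin{proposition}\label{lap}
Put $L^*(b)=-\log\E\exp(-\|\sum b_ng_nf\circ\tau^n\|)$. For each $\eta>0$ there is $C_\eta$ such that for every admissible $b$,
$$\Big|L^*(b)-\sum\Lambda(b_n)\Big|\le\eta D(b)+C_\eta.$$
\end{proposition}

\begin{proof}
Write $D=D(b)$. It suffices to obtain the estimate with a fixed multiple of $\eta$.

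\emph{Upper bound.} Fix an $m$-grid, with $m$ as in Lemma \ref{blocks}. Let $M_I(x)$ be the midpoint of the range of $\sum_{n\in I}x_nf\circ\tau^n$. It is an odd function of $x_I$, and
$$\Big\|\sum x_nf\circ\tau^n\Big\|\le\sum_{I\in\I}[x_I]+\Big|\sum_{I\in\I}M_I(x)\Big|,\qquad|M_I(x)|\le\|x_I\|_1\le C_m[x_I].$$
Let $\nu_0$ have density $\exp(L_\I(b)-\sum[x_I])$ with respect to $\gamma_b$. Under $\nu_0$ the $M_I$ are independent and symmetric. By (\ref{two}),
$$\int e^{[x_I]/2}d\nu_0=e^{L(b_I)-L(b_I/2)}\le(2c_2/c_1)^m.$$
As the density decreases with $[x_I]$, we also have $\int[x_I]^2d\nu_0\le\int[x_I]^2d\gamma_b\le(\sum_Ib_n)^2$. Hence $\int M_I^2\,d\nu_0\le C'_mD(b_I)$. Jensen's inequality now gives
$$L^*(b)\le L_\I(b)+\int\Big|\sum M_I\Big|\,d\nu_0\le L_\I(b)+(C'_mD)^{1/2}\le L_\I(b)+\eta D+C'_m/\eta,$$
and Lemma \ref{blocks} applies.

\emph{Lower bound.} Since $L^*\ge L$, we work with $L$. Let $\nu$ have density $e^{L(b)-[x]}$ with respect to $\gamma_b$. We first find an event of not too small $\nu$-measure on which $\|x\|_1$ is of order $D$ on average.

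Choose $r$ with $V_r^{1/r}\ge e^{-\eta}V$. Let $k$ be the least positive multiple of $r$ with $b_{k+1}\le1$, so that $k\le D+r$. If a probability measure has an even log-concave density with respect to $\gamma_b$, then by Pr\'ekopa's theorem the relative density of $x_n$ decreases with $|x_n|$. Under any such measure,
\begin{equation}\label{tail}
\E\sum_{n>k}|x_n|\le\sum_{n>k}b_n\le D.
\end{equation}
By Jensen's inequality and (\ref{two}), $\int[x]\,d\nu\le2(L(b)-L(b/2))\le CD$. Put $x'=(x_1,\dots,x_k)$ and $R=2(C+1)D$. Then $\nu\{[x']\le R\}\ge1/2$.

Let $B_0$ be the unit ball of $[\,\cdot\,]$ in $\R^k$. Let $B_1\subset B_0$ be the unit ball of $\sum_J[x_J]$, where $J$ runs over the $k/r$ consecutive intervals of length $r$. We have
$$|B_0|/|B_1|=V_k/V_r^{k/r}\le e^{\eta k}.$$
Take a maximal family of disjoint translates of $(R/\eta)B_1$ centered in $RB_0$. By comparison of volumes it has at most $(1+\eta)^ke^{\eta k}\le e^{2\eta k}$ members, and the doubled translates cover $RB_0$. The law of $x'$ under $\nu$ is symmetric and log-concave. By Anderson's inequality, the event $\mathcal E=\{x'\in(2R/\eta)B_1\}$ satisfies
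$$\nu(\mathcal E)\ge\tfrac12e^{-2\eta k}.$$
On $\mathcal E$ we have $\|x'\|_1\le2C_rR/\eta$, and (\ref{tail}) applies to $\nu(\cdot\,|\,\mathcal E)$. Therefore
$$\E_\nu(\|x\|_1\,|\,\mathcal E)\le A_\eta D,$$
where $A_\eta$ does not depend on $b$.

Now choose $\delta$ such that $|f(s)-f(t)|\le\eta/A_\eta$ when $d(s,t)\le\delta$, and let $\ell$ be given by (H2). Take $m\ge2\ell A_\eta/\eta$ as in Lemma \ref{blocks}. For an $m$-grid $\I$, let $\partial\I$ consist of the last $\ell$ elements of each interval. Apply (H2) to points where the functions $\sum_{n\in I}x_nf\circ\tau^n$ are maximal, and again to points where they are minimal. This gives
$$\sum_{I\in\I}[x_I]\le[x]+e_\I(x),\qquad e_\I(x)=\frac\eta{A_\eta}\|x\|_1+2\sum_{n\in\partial\I}|x_n|,$$
first for finitely supported $x$ and then on $\ell_1$. Each $n$ belongs to $\partial\I$ for at most $\ell$ of the $m$ grids. So one grid satisfies $\E_\nu(e_\I\,|\,\mathcal E)\le2\eta D$. For this grid,
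$$e^{L(b)-L_\I(b)}\ge\int_{\mathcal E}e^{-e_\I}d\nu\ge\tfrac12\exp\big(-2\eta(D+r)-2\eta D\big).$$
Lemma \ref{blocks} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Put $\Psi(\lambda)=\sum\Lambda(\lambda a_n)$, $\Psi^*(\lambda)=L^*(\lambda a)$ and $\phi(\e)=-\log\P\{\|X\|\le\e\}$. By (\ref{two}), $\Lambda(2c_2u/c_1)-\Lambda(u)\ge c\min(1,u)$. By concavity, for $0<\eta<1$,
$$\Lambda(u)-\Lambda((1-\eta)u)\ge\Lambda((1+\eta)u)-\Lambda(u)\ge c'\eta\min(1,u).$$
As $\lambda\to\infty$ we have $D(\lambda a)\to\infty$, and $\Psi^*(\lambda)-\Psi(\lambda)=o(D(\lambda a))$ by Proposition \ref{lap}. Hence for large $\lambda$,
\begin{equation}\label{sand}
\Psi((1-\eta)\lambda)\le\Psi^*(\lambda)\le\Psi((1+\eta)\lambda)-\log(2/\eta).
\end{equation}
Markov's inequality gives $\phi(\e)\ge\Psi^*(\lambda)-\lambda\e$. Since $\Phi(0+)=\infty$, only large $\lambda$ matter in the definition of $\Phi$ when $\e$ is small. Thus $\phi(\e)\ge\Phi(\e/(1-\eta))$.

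Conversely, $\phi$ is convex by log-concavity of Gaussian measures, and $\phi(0+)=\infty$. Let $-\lambda$ be a subgradient of $\phi$ at $\e$; then $\lambda\to\infty$ as $\e\to0$. With $\lambda'=(1+\eta)\lambda$,
$$e^{-\Psi^*(\lambda')}=\lambda'\int_0^\infty e^{-\lambda'u-\phi(u)}du\le\frac2\eta\,e^{-\phi(\e)-\lambda\e}.$$
By (\ref{sand}), $\phi(\e)\le\Psi((1+\eta)^2\lambda)-\lambda\e\le\Phi(\e/(1+\eta)^2)$. As $\eta$ is arbitrary, the theorem follows.
\end{proof}

\begin{corollary}\label{rates}
Assume {\rm(H1)} and {\rm(H2)}. Let $\beta>1$, $\theta>0$ and $\phi(\e)=-\log\P\{\|X\|\le\e\}$. The following hold as $\e\to0$.

{\rm a)} If $a_n=n^{-\beta}$, then
$$\phi(\e)\sim(\beta-1)\Big(\frac1\beta\int_0^\infty\Lambda(u^{-\beta})\,du\Big)^{\frac\beta{\beta-1}}\e^{-\frac1{\beta-1}}.$$

{\rm b)} If $a_n=e^{-\theta n}$, then
$$\phi(\e)=\frac1{2\theta}\Big(\log\frac1\e+\log\log\frac1\e+\log\frac{\sqrt{2\pi}}{\theta V}-\frac\theta2-1+o(1)\Big)^2.$$

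{\rm c)} If $a_n=n^{-1}\log^{-\beta}(n+1)$, then $\log\phi(\e)\sim\big(w/((\beta-1)\e)\big)^{1/(\beta-1)}$.
\end{corollary}

\begin{proof}
It suffices to prove the formulas for $\Phi$. In case a), Riemann sums give $\Psi(\lambda)\sim\lambda^{1/\beta}\int_0^\infty\Lambda(u^{-\beta})du$. In case c), the terms with $n\le\lambda$ are negligible by (\ref{two}), and Lemma \ref{blocks} gives $\Psi(\lambda)\sim w\lambda(\log\lambda)^{1-\beta}/(\beta-1)$. In both cases one then maximizes over $\lambda$.

In case b), put $y=\log(\lambda\sqrt{2\pi}/V)-\theta/2$ and $\e'=\e Ve^{\theta/2}/\sqrt{2\pi}$. By Lemma \ref{blocks},
$$\Psi(\lambda)-\lambda\e=\sum_{n\ge1}\Big(y+\frac\theta2-\theta n\Big)_++o(y)-\e'e^y=\frac{y^2}{2\theta}-\e'e^y+o(y).$$
The maximum of $y^2/2\theta-\e'e^y$ over $y\ge0$ is attained at $y=\log\frac1{\theta\e'}+\log\log\frac1\e+o(1)$, and equals $((y-1)^2-1)/2\theta$.
\end{proof}

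\noindent{\bf Example.} Weber's process in \cite[Theorem 2.1]{W} is $X_2(2t)=\sum q^{-\alpha n}g_n\psi(q^nt)$, with $q=4^A$ and $0\le t\le\frac12$. By symmetry its norm is the norm over the whole circle. So b) applies with $\theta=\alpha\log q$. The exponent is equivalent to $\log^2\frac1\e\big/(2\alpha\log q)$, and is determined up to $o(\log\frac1\e)$. Replacing the saw-tooth by any other nonconstant continuous function of period $1$ changes only the constant $V$.

\section{Subgaussian Orthonormal Systems}\label{s5}

Without stationarity, the Sidon property in law can still be characterized.

\begin{theorem}\label{crit}
A sequence with $\|f_n\|\le1$ is Sidon in law if and only if there is $0<\delta\le1$ such that for all $a\in\ell_1$ and all sets $A$ of $k\ge1$ indices,
\begin{equation}\label{RV}
\E\Big\|\sum a_ng_nf_n\Big\|\ge\delta\sum|a_n|\qquad\text{and}\qquad|B_A|\le(\delta k)^{-k}.
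\end{equation}
The constant in \eqref{sil} then depends on $\delta$ only.
\end{theorem}

\begin{proof}
Necessity follows by integrating (\ref{sil}), and from (\ref{vol}). Assume (\ref{RV}), and let $X=\sum a_ng_nf_n$ be a finite sum with $a_n>0$. Put $\alpha=\delta^2/(32\log(50e/\delta))$. For $\theta>0$ let $p_n=\min(1,\theta/a_n)$ and $s=\sum a_np_n$. We claim that
\begin{equation}\label{claim}
\P\{\|X\|\le\alpha\delta s\}\le\prod p_n.
\end{equation}
Let $A=\{n:a_n>\theta\}$ have $k$ elements. We may assume $k\ge1$. Put $M=s/\theta$ and write $X=H+Z$, where $H$ is the sum over $A$. The volume condition gives
$$\P\{\|H\|\le\alpha\delta s\}\le(\alpha M/k)^k\prod p_n.$$
If $k\ge\alpha M$, (\ref{claim}) follows from Anderson's inequality.

Let $k<\alpha M$. Then $\sum_{n\notin A}a_n=s-k\theta\ge s/2$, so $\delta s/2\le\E\|Z\|\le s$. Also $\sum_{n\notin A}a_n^2\le\theta s=s^2/M$. By concentration,
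$$\P\{\|Z\|\le\delta s/4\}\le e^{-\delta^2M/32},\qquad\P\{\|Z\|>2s\}\le e^{-M/2}.$$
Let $E$ be the span of $(f_n)_{n\in A}$. Its ball of radius $3s$ has a $\delta s/8$-net with at most $(49/\delta)^k$ points. If $\|Z\|\le2s$ and ${\rm dist}(Z,E)\le\delta s/8$, then $Z$ is within $\delta s/4$ of this net. By Anderson's inequality and the choice of $\alpha$,
$$\P\{{\rm dist}(Z,E)\le\delta s/8\}\le(50/\delta)^ke^{-\delta^2M/32}\le e^{-\alpha M}.$$
As $\alpha\le1/8$, this event contains $\{\|X\|\le\alpha\delta s\}$. Conditioning on $Z$ and using Anderson's inequality again,
$$\P\{\|X\|\le\alpha\delta s\}\le e^{-\alpha M}(\alpha M/k)^k\prod p_n\le\prod p_n.$$
This proves (\ref{claim}).

Put $\k_n=\alpha\delta a_n$. If $\e<\sum\k_n$, choose $\theta$ with $\alpha\delta s=\e$; otherwise take all $p_n=1$. In both cases $\sum\k_np_n\le\e$ and $\P\{\|X\|\le\e\}\le\prod p_n$. Next let $\sigma^2$ be the largest variance of a norm one linear functional of $X$. By Cauchy--Schwarz,
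$$\delta\sum a_n^2\le\E\Big\|\sum a_n^2g_nf_n\Big\|\le\sigma\Big(\sum a_n^2\Big)^{1/2}.$$
So $\sigma^2\ge\sum\k_n^2$, while $\P\{\|X\|\le\e\}\le\P\{\sigma|g|\le\e\}$. Lemma \ref{box} gives (\ref{sil}) with $C=15/(\alpha\delta)$.
\end{proof}

An orthonormal system in $L^2(\mu)$ is \emph{subgaussian} if, for some $\sigma_0$, one has $\int\exp\big((\sum x_nf_n)^2/\sigma_0^2\big)d\mu\le2$ whenever $\sum x_n^2\le1$.

\begin{theorem}\label{subg}
Every uniformly bounded subgaussian real orthonormal system is Sidon in law, with a constant depending only on $\sup\|f_n\|$ and $\sigma_0$.
\end{theorem}

\begin{proof}
We check (\ref{RV}), up to normalization. Bourgain and Lewko \cite[Theorem 5]{BL} proved that $\E\|\sum\pm a_nf_n\|\ge c(\sigma_0)\sum|a_n|$ for independent random signs. The first condition follows, since Gaussian averages dominate $\E|g|$ times Rademacher averages.

For the second, let $Y\in\R^k$ be the vector $(f_n)_{n\in A}$ multiplied by an independent random sign. Its covariance is the identity, and $\E e^{\langle x,Y\rangle}\le e^{\sigma^2\|x\|_2^2/2}$ for some $\sigma=\sigma(\sigma_0)\ge1$. By Jensen's inequality, $\|\E(Y|\Omega_0)\|_2^2\le2\sigma^2\log(1/\P(\Omega_0))$ for every event $\Omega_0$. So if $W$ takes at most $m$ values,
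\begin{equation}\label{info}
\E\|\E(Y|W)\|_2^2\le2\sigma^2\log m.
\end{equation}

Let $K$ be the convex hull of the support of $Y$, so that $K^\circ=B_A$. We use Pisier's theorem on regular ellipsoids \cite[Ch.~7]{P1}: there are an absolute constant $c_0\ge1$ and an ellipsoid $E$ such that, for every $t\ge1$, $K$ is covered by at most $e^{c_0k/t}$ translates of $tE$, and $K^\circ$ by at most $e^{c_0k/t}$ translates of $tE^\circ$.

Let $s_1\le\dots\le s_k$ be the semi-axes of $E$, and let $P$ be the orthogonal projection onto the first $j$ axes. Take $t=4\sigma^2c_0k/j$, and let $W$ be the center of a translate of $tE$ from the covering which contains $Y$. By (\ref{info}),
$$t^2s_j^2\ge\E\|P(Y-W)\|_2^2\ge\E\|PY\|_2^2-\E\|P\,\E(Y|W)\|_2^2\ge j/2.$$
Hence $s_j\ge cj^{3/2}/(\sigma^2k)$ and $\prod s_j\ge(c'\sqrt k/\sigma^2)^k$. The Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$. Consequently
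$$|B_A|\le e^{c_0k}|E^\circ|\le(C\sigma^2/k)^k,$$
and Theorem \ref{crit} applies.
\end{proof}

\end{document}
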